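\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rmat}[1]{\tilde{\mathbf{#1}}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\wt}{\mathrm{w}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Exact Worst-Case Rate Thresholds for\\ $k$-Good Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random parity-check matrix is $k$-good if it maps any $k$ linearly independent vectors to independent uniform syndromes. For $k=2$, its kernel has the same average second-order weight distribution as the kernel of a uniform matrix. For every fixed finite field and every fixed $k$, we determine which subcodes of sufficiently small linear dimension this hypothesis excludes. It excludes those that violate a first-moment bound on a subspace of dimension at most $k$. Any such code that satisfies these bounds with a fixed margin lies, up to monomial equivalence and with high probability, in the kernel of an exactly $k$-good matrix. Exact worst-case rate thresholds follow for binary $t$-wise intersecting codes and for list decoding from erasures and from errors. The threshold for errors is explicit and is less than capacity for every $k$. Below it, all $k$-good ensembles have bounded lists. Above it, some have lists of size $\exp(n^c)$, where $n$ is the length and $c>0$. The main tool is a pointwise smoothing lemma for tuples of vectors, proved with the Loomis--Whitney inequality.
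\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ost} random coding arguments use only a small part of the randomness of a uniform matrix. The Gilbert--Varshamov bound, for instance, looks at one codeword at a time. It is therefore useful to know what can be deduced from the low-order statistics of an ensemble alone.

Let $\F_q$ be a finite field of characteristic $p$. A random $m\times n$ matrix $\rmat{A}$ over $\F_q$ is \emph{$k$-good} if $\mat{U}\rmat{A}$ is uniform for every $k\times m$ matrix $\mat{U}$ of rank $k$ \cite{Yang,YangHonold}. Yang \cite[Sec.~IV]{Yang} computed the average second-order weight distribution of the kernel of a $2$-good matrix. He showed that any ensemble with this distribution is intersecting, with probability tending to one, at rates below $1-\frac12\log_q(2q-1)$, and he proposed $2$-goodness as a tool for pairwise and triple-wise properties. Yang and Honold \cite{YangHonold} showed that $k$-good matrices attain the random coding bound for $k$-wise intersecting codes (cf.\ \cite{CohenZemor}).

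The same idea is now central to list decoding. Mosheiff \emph{et al.} \cite{MRRSW} found the rate at which the kernel of a uniform matrix begins to contain a subcode of given type and bounded dimension. An ensemble that resembles the uniform one on $k$-dimensional subspaces inherits the resulting guarantees for subcodes of dimension at most $k$ \cite{GM,MRSY,BIR}. Larger subcodes can be excluded at a cost in rate. For example, the argument of Zyablov and Pinsker \cite{ZP} gives bounded lists at relative radius $\rho$ for $k$-good ensembles of rate below $1-(1+1/k)h_q(\rho)$.

Much less is known in the other direction. The lower bound of \cite{MRSY} concerns the number of random bits. The examples of \cite{Guruswami,GuruswamiShparlinski} on the tightness of the Johnson bound concern the minimum distance alone. To our knowledge, no published result determines what $k$-goodness guarantees for properties that involve more than $k$ independent codewords. Is the loss in rate a defect of the union bound, or do some $k$-good ensembles really suffer it?

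We show that they do. Theorem~\ref{th:main} states that a code of dimension at most $\eps n$ can be planted in an exactly $k$-good ensemble whenever its subspaces of dimension at most $k$ pass the first-moment test with a fixed margin. Here are three consequences.
\begin{itemize}
\item For binary intersecting codes, $1$-goodness guarantees the rate $0.0817\ldots$ and no more, against $0.2075\ldots$ in \cite{Yang}. For binary $3$-wise intersecting codes, $2$-goodness guarantees about $0.0249$ and no more, against $0.0642$ for uniform matrices.
\item For list decoding from a fraction $\rho$ of erasures, the threshold is $1-h_{q^k}((1-q^{-k})\rho)$. Lists are bounded below it and can be exponentially large above it.
\item For list decoding from a fraction $\rho<1-1/q$ of errors, the threshold is
\[
1-\tfrac1k H(U_1-U_0,\ldots,U_k-U_0),
\]
where the $U_j$ are independent $q$-ary symmetric errors of probability $\rho$. Lists are bounded below it and can have size $\exp(n^c)$ above it.
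\end{itemize}
For $k=2$, all our examples have exactly the average second-order weight distribution computed in \cite{Yang}. They thus mark the limit of every argument that uses only this distribution.

Section~\ref{sec:main} contains the planting theorem. Sections~\ref{sec:int} and~\ref{sec:list} apply it to intersecting codes and to list decoding, and Section~\ref{sec:end} closes with what is left unproved. The supporting lemmas are in the appendices, together with the sources of the ideas behind them.

Throughout, $q$, $k$, and $R\in(0,1)$ are fixed, $n\to\infty$, and $m\eqdef\lfloor(1-R)n\rfloor$. Codewords are column vectors and $\wt$ is the Hamming weight. A \emph{$k$-good ensemble of rate $R$} consists of a code $\code=\ker\rmat{A}$ for each large $n$, where $\rmat{A}$ is a $k$-good $m\times n$ matrix. ``With high probability'' (w.h.p.) means with probability $1-q^{-\Omega(n)}$. The entropy $H$ and $\log$ are to base $q$, and
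\[
h_Q(x)\eqdef x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x).
\]
We fix a nontrivial additive character $\chi$ of $\F_q$. Densities, norms, and $\avg$ refer to the uniform probability measure. We use the standard fact that, for exchangeable random variables, both $H(Z_r\mid Z_1,\ldots,Z_{r-1})$ and $H(Z_1,\ldots,Z_r)/r$ are nonincreasing in $r$.

\section{Subcodes of $k$-Good Ensembles}\label{sec:main}

Write $\langle\mat{Y},\mat{A}\rangle\eqdef\sum_{i,j}Y_{ij}A_{ij}$. Testing the uniformity of $\mat{U}\rmat{A}$ with characters shows that $\rmat{A}$ is $k$-good if and only if
\begin{equation}\label{eq:good}
E[\chi(\langle\mat{Y},\rmat{A}\rangle)]=0\quad\text{whenever }1\le\rank\mat{Y}\le k.
\end{equation}
This condition is invariant under transposition (cf.\ \cite[Th.~3.2]{YangHonold}). Hence
\begin{equation}\label{eq:incl}
P\{S\subseteq\ker\rmat{A}\}=q^{-m\dim S}
\end{equation}
for every subspace $S\subseteq\F_q^n$ of dimension at most $k$. Also, $\rmat{A}$ has rank $m$ except with probability at most $q^{m-n}$, so the actual rate is $R+o(1)$ w.h.p.

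A monomial map permutes the coordinates and multiplies them by nonzero scalars. The second-order weight of \cite{Yang} labels the orbits of these maps on pairs of vectors. We need the size of the corresponding orbit of an $r$-tuple.

\begin{definition}
For an $n\times r$ matrix $\mat{X}$, let $H(\mat{X})$ be the entropy of a uniformly chosen row of $\mat{X}$ multiplied by an independent uniform nonzero scalar. For a subspace $S$, let $H(S)\eqdef H(\mat{X})$, where the columns of $\mat{X}$ are any basis of $S$. For a nonzero linear code $V$, put
\[
H_k(V)\eqdef\min\left\{\frac{H(S)}{\dim S}:S\subseteq V,\ 1\le\dim S\le k\right\}.
\]
\end{definition}

There are at most $(n+1)^{q^r}$ monomial orbits of $n\times r$ matrices. The size of the orbit $O(\mat{X})$ is a multinomial coefficient times $(q-1)^{j}$, where $j$ is the number of nonzero rows. The usual estimates give
\begin{equation}\label{eq:orbit}
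(n+1)^{-q^r}q^{nH(\mat{X})}\le|O(\mat{X})|\le q^{nH(\mat{X})}.
\end{equation}

\begin{theorem}\label{th:main}
For every $\gamma>0$ there is $\eps=\eps(q,k,R,\gamma)>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] For every $k$-good $m\times n$ matrix $\rmat{A}$,
\[
P\{H_k(\ker\rmat{A})\le1-R-\gamma\}\le q^{-\eps n}.
\]
\item[(b)] Let $V\subseteq\F_q^n$ be a linear code with $1\le\dim V\le\eps n$ and $H_k(V)\ge1-R+\gamma$. Then there is a $k$-good $m\times n$ matrix whose kernel contains a monomial image of $V$ with probability at least $1-q^{-\eps n}$.
\end{enumerate}
\end{theorem}

Part (a) is the usual first-moment bound, and part (b) is our main result. Conditioning a uniform matrix to vanish on a random image of $V$ does not prove (b), since it violates \eqref{eq:incl}. Instead, we leave all but $\dim V$ columns uniform and choose the others to complete the planting. The latter columns turn out to be so nearly $k$-good, conditionally on the former, that they can be corrected exactly.

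\begin{IEEEproof}
(a) By \eqref{eq:incl} and \eqref{eq:orbit}, the probability is at most
\[
\sum_{r=1}^k(n+1)^{q^r}q^{rn(1-R-\gamma)-rm}\le q^{-\gamma n+o(n)}.
\]

(b) Let $b=\dim V$. After permuting coordinates, we have
\[
V=\{(\mat{B}y,y):y\in\F_q^b\}
\]
for an $(n-b)\times b$ matrix $\mat{B}$. Let $\rmat{B}$ be the image of $\mat{B}$ under a uniform monomial map of $\F_q^{n-b}$.

Let $\mat{T}$ be a $b\times r$ matrix of rank $r$, where $1\le r\le k$. Then $\mat{B}\mat{T}$ arises from a basis matrix of an $r$-dimensional subcode of $V$ by deleting at most $\eps n$ rows. Entropy is uniformly continuous on the distributions on $\F_q^r$, so $H(\mat{B}\mat{T})\ge r(1-R+3\gamma/4)$ if $\eps$ is small. Since $\rmat{B}\mat{T}$ is uniform on its orbit, \eqref{eq:orbit} gives, for small $\eps$ and large $n$,
\begin{equation}\label{eq:spread}
\max_{\mat{X}}P\{\rmat{B}\mat{T}=\mat{X}\}\le q^{-r(m+\gamma n/2)}.
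\end{equation}

Let $\rmat{G}$ be an independent uniform $m\times(n-b)$ matrix. For each of its values $\mat{G}$, let $\mu_{\mat{G}}$ be the law of $-\mat{G}\rmat{B}$, and let $\delta(\mu_{\mat{G}})$ be the deviation defined in Lemma~\ref{le:correct}. By \eqref{eq:spread}, Lemma~\ref{le:smooth} applies to each $-\rmat{B}\mat{T}$, with $r$ and $\gamma/2$ in place of $k$ and $\gamma$. There are at most $q^{kb}$ subspaces of $\F_q^b$ of dimension at most $k$. Therefore
\[
E[\delta(\mu_{\rmat{G}})]\le q^{kb-\sigma n},
\]
where $\sigma>0$ depends only on $q$, $k$, and $\gamma$.

Given $\rmat{G}=\mat{G}$, draw an $m\times b$ matrix $\rmat{Z}$ from the law that Lemma~\ref{le:correct} produces from $\mu_{\mat{G}}$, and set
\[
\rmat{A}\eqdef[\,\rmat{G}\mid\rmat{Z}\,].
\]
To verify \eqref{eq:good}, split $\mat{Y}=[\mat{Y}_0\mid\mat{Y}_1]$ accordingly. If $\mat{Y}_1\ne0$, then $1\le\rank\mat{Y}_1\le k$ and the conditional expectation given $\rmat{G}$ vanishes. If $\mat{Y}_1=0$, the expectation vanishes because $\rmat{G}$ is uniform. Thus $\rmat{A}$ is $k$-good.

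By Lemma~\ref{le:correct}, $\rmat{Z}$ lies in the support of $\mu_{\rmat{G}}$ except with probability at most $Cq^{2kb-\sigma n}$. This is at most $q^{-\eps n}$ when $\eps<\sigma/(2k+2)$ and $n$ is large. When $\rmat{Z}$ lies in that support, $\rmat{Z}=-\rmat{G}\mat{B}'$ for a monomial image $\mat{B}'$ of $\mat{B}$, and $\rmat{A}$ annihilates every vector $(\mat{B}'y,y)$.
\end{IEEEproof}

\begin{remark}\label{re:second}
The second-order weight of a pair determines both its rank and its entropy. So for $k=2$, part (a) holds for every random linear code with the average second-order weight distribution of the uniform parity-check ensemble. The ensembles in part (b) have this distribution by \cite[Sec.~IV]{Yang}. Every threshold below for $k=2$ is therefore also the exact threshold under the hypothesis used in \cite{Yang}.
\end{remark}

The following form of part (b) is convenient for planting large subcodes.

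\begin{lemma}\label{le:sample}
For every $\gamma>0$ there is $\eps>0$ such that the following holds for large $n$. Let $0\ne\Lambda_0\subseteq\Lambda$ be vector spaces over $\F_q$ with $\dim\Lambda\le\eps n$. Let $\zeta$ be a random linear functional on $\Lambda$ such that
\begin{equation}\label{eq:ent}
H(\zeta(y_1),\ldots,\zeta(y_r))\ge r(1-R+\gamma)
\end{equation}
for all $r\le k$ and all linearly independent $y_1,\ldots,y_r\in\Lambda_0$. Then there is a $k$-good $m\times n$ matrix whose kernel has the following properties with probability at least $1-q^{-\eps n}$.
\begin{enumerate}
\item[(i)] It has a subcode of dimension $\dim\Lambda_0$ supported on at most $(P\{\zeta\ne0\}+\gamma)n$ coordinates.
\item[(ii)] If a coset of $\Lambda_0$ has $L$ elements $y$ with $P\{\zeta(y)\ne0\}\le\rho-\gamma$, then some ball of radius $\rho n$ contains $L$ codewords.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
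Take independent copies $\zeta_1,\ldots,\zeta_n$ of $\zeta$, and put $\phi(y)=(\zeta_i(y))_{i=1}^n$. Consider the event $\{\zeta\ne0\}$ and all events that prescribe the values of $\zeta$ at $k$ or fewer points. Their number is at most $1+kq^{k\eps n+k}$. Given $\delta>0$, Hoeffding's inequality shows that, for small $\eps$, some outcome makes all their empirical frequencies correct to within $\delta$. Fix such an outcome.

Multiplication by a random nonzero scalar does not decrease entropy. So for small $\delta$, condition \eqref{eq:ent} makes $\phi$ injective on $\Lambda_0$ and gives $H_k(\phi(\Lambda_0))\ge1-R+\gamma/2$. Apply Theorem~\ref{th:main}(b) to $\phi(\Lambda_0)$. Property (i) is immediate. For (ii), fix $y_0$ in the coset. The $L$ distinct words $\phi(y-y_0)$ are within distance $\rho n$ of $-\phi(y_0)$, and monomial maps preserve distances.
\end{IEEEproof}

\section{Applications to Intersecting Codes}\label{sec:int}

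A linear code is \emph{$t$-wise intersecting} if the supports of any $t$ linearly independent codewords have a common coordinate. For $t=2$ it is simply called intersecting.

\begin{definition}
A property has \emph{$k$-good threshold} $R^*$ if every $k$-good ensemble of rate $R<R^*$ has it w.h.p., while for each $R\in(R^*,1)$ some $k$-good ensemble of rate $R$ lacks it w.h.p.
\end{definition}

For $1\le r\le t$, let $\eta_{t,r}$ be the entropy in bits of the distribution with one mass $(2^{t-r}-1)/(2^t-1)$ and $2^r-1$ masses $2^{t-r}/(2^t-1)$.

\begin{theorem}\label{th:int}
(a) For $q=2$, $t\ge2$, and $1\le k\le t$, the $k$-good threshold for being $t$-wise intersecting is $1-\eta_{t,k}/k$.

(b) For every $q$, the $1$-good threshold for being intersecting is
\[
1-\max_{0\le x\le1/2}\min\{h_q(x),h_q(2x)\}.
\]
For $q\ge5$ this equals $1-\frac12\log_q(4q-4)$.
\end{theorem}

\begin{IEEEproof}
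(a) Take $t$ independent codewords whose supports have no common coordinate. The rows of the matrix that they form have a distribution $\tau$ on $\Delta\eqdef\F_2^t\setminus\{(1,\ldots,1)\}$. Let $\Phi(\tau)$ be the entropy of the image of $\tau$, averaged over all linear surjections $\F_2^t\to\F_2^k$. The function $\Phi$ is concave and is invariant under affine bijections of $\F_2^t$. Those fixing $(1,\ldots,1)$ act transitively on $\Delta$. Hence $\Phi$ is largest at the uniform distribution on $\Delta$, where it equals $\eta_{t,k}$. So a code that is not $t$-wise intersecting has $H_k\le\eta_{t,k}/k$, and Theorem~\ref{th:main}(a) applies.

Conversely, let $V$ be the column space of an $n\times t$ matrix whose rows are distributed as evenly as possible over $\Delta$. Its columns are independent and do not intersect. Each $r$-dimensional subcode has entropy $\eta_{t,r}+o(1)$. The coordinates of a uniform point of $\Delta$ are exchangeable, so $H_k(V)=\eta_{t,k}/k+o(1)$. Now apply Theorem~\ref{th:main}(b).

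(b) Two nonzero words with disjoint supports and relative weights $x_1,x_2$ span a code $V$ with
\[
H_1(V)=\min\{h_q(x_1),h_q(x_2),h_q(x_1+x_2)\}.
\]
By concavity, replacing $x_1$ and $x_2$ by their mean does not decrease this value. The two parts of Theorem~\ref{th:main} give the threshold. For $q\ge5$ we have $h_q(1/2)=\frac12\log_q(4q-4)\le h_q(1)$, so the maximum is attained at $x=1/2$.
\end{IEEEproof}

\begin{example}
For $q=2$, the thresholds to four decimals are
\[
\begin{array}{c|ccc}
 & k=1 & k=2 & k=3\\ \hline
t=2 & 0.0817 & 0.2075 & \\
t=3 & 0.0148 & 0.0249 & 0.0642
\end{array}
\]
The entries with $k=t$ are the known random coding bounds \cite{CohenZemor,Yang,YangHonold}. The first row shows that the ordinary weight distribution cannot replace the second-order one in \cite{Yang}. The second row shows how much of the triple-wise bound the second-order one retains.
\end{example}

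\section{Applications to List Decoding}\label{sec:list}

We begin with erasures. If a set of coordinates is erased, the list is a coset of the subcode supported on that set. For $0<\rho<1$, put
\[
R_k^{\mathrm{er}}(\rho)\eqdef1-h_{q^k}\big((1-q^{-k})\rho\big).
\]

\begin{theorem}\label{th:erasure}
(a) If $R<R_k^{\mathrm{er}}(\rho)$, there is a constant $b$ such that every $k$-good ensemble of rate $R$ w.h.p.\ has no $b$-dimensional subcode supported on at most $\rho n$ coordinates.

(b) If $R>R_k^{\mathrm{er}}(\rho)$, some $k$-good ensemble of rate $R$ w.h.p.\ has a subcode of dimension $\Omega(n)$ supported on at most $\rho n$ coordinates.
\end{theorem}

\begin{IEEEproof}
(a) In such a $b$-dimensional code, a random $k$-dimensional subcode has expected relative support at most $x\eqdef\rho(1-q^{-k})/(1-q^{-b})$. For large $b$ we have $x<1-q^{-k}$, so $H_k\le h_{q^k}(x)$, and also $h_{q^k}(x)<1-R$. Apply Theorem~\ref{th:main}(a).

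(b) Choose $\rho'<\rho$ with $R>R_k^{\mathrm{er}}(\rho')$. On $\Lambda=\Lambda_0=\F_q^{\lfloor\eps n\rfloor}$, let $\zeta$ be uniform with probability $\rho'$ and zero otherwise. The entropy in \eqref{eq:ent} is $r(1-R_r^{\mathrm{er}}(\rho'))$. By exchangeability it is at least $r(1-R_k^{\mathrm{er}}(\rho'))$. Apply Lemma~\ref{le:sample}(i) with a small $\gamma$.
\end{IEEEproof}

We turn to errors. Let $\pi_x$ be the distribution on $\F_q$ with mass $1-x$ at zero and $x/(q-1)$ at each other element. For $0<\rho<1-1/q$, let $U_0,U_1,\ldots$ be independent with law $\pi_\rho$, and define
\begin{align*}
D_r(\rho)&\eqdef H(U_1-U_0,\ldots,U_r-U_0),\\
R_k(\rho)&\eqdef1-D_k(\rho)/k.
\end{align*}

\begin{theorem}\label{th:list}
Let $0<\rho<1-1/q$.

(a) If $R<R_k(\rho)$, there is a constant $L$ such that every $k$-good ensemble of rate $R$ w.h.p.\ has fewer than $L$ codewords in each ball of radius $\rho n$.

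(b) If $R>R_k(\rho)$, there are $c>0$ and a $k$-good ensemble of rate $R$ that w.h.p.\ has at least $\exp(n^c)$ codewords in some ball of radius $\rho n$.
\end{theorem}

\begin{IEEEproof}
(a) Let $\tau$ be the law of $(U_1-U_0,\ldots,U_k-U_0)$, and put $\lambda=(1-\rho)(q-1)/\rho>1$. If $N_a$ counts the occurrences of $a$ among $u_0,\ldots,u_k$, then
\begin{equation}\label{eq:tau}
\tau(u_1-u_0,\ldots,u_k-u_0)=\Big(\frac{\rho}{q-1}\Big)^{k+1}\sum_{a\in\F_q}\lambda^{N_a}.
\end{equation}

Suppose that distinct codewords $c_1,\ldots,c_L$ are within distance $\rho n$ of $z$. Choose $j_0,\ldots,j_k$ independently and uniformly from $\{1,\ldots,L\}$. Let $\rmat{X}$ have the columns $c_{j_l}-c_{j_0}$, $1\le l\le k$, and let $J$ be the average of $-\log\tau$ over its rows. Since $\tau$ is invariant under nonzero scalars, $J$ is a cross-entropy and $J\ge H(\rmat{X})\ge0$.

Let $\nu_i$ be the empirical distribution of the $i$th symbols of the words $c_j-z$. The average of $\nu_i(0)$ is at least $1-\rho$. With $G$ as in Lemma~\ref{le:convex}, that lemma and \eqref{eq:tau} give
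\begin{align*}
E[J]&=(k+1)\log\frac{q-1}{\rho}-\frac1n\sum_{i=1}^nG(\nu_i)\\
&\le(k+1)\log\frac{q-1}{\rho}-G(\pi_\rho)=D_k(\rho).
\end{align*}
The affine span of $l$ words has at most $q^{l-1}$ elements, so $\rmat{X}$ has rank $k$ with probability at least $1-q^k/L$. For $L>q^k$ it follows that
\[
H_k(\code)\le\frac{D_k(\rho)}{k(1-q^k/L)}.
\]
The right side is less than $1-R$ for a large constant $L$. Apply Theorem~\ref{th:main}(a).

(b) Choose $\gamma>0$ so small that $\rho'\eqdef\rho-\gamma$ is positive and $D_k(\rho')/k\ge1-R+2\gamma$. Apply Lemma~\ref{le:short} with $\rho'$ and a small $\delta$, taking the largest $\ell$ with $(\ell+1)^D\le\sqrt n$. We obtain an index set $I$ of size $p^\ell$, a subspace $\Gamma\subseteq\F_q^I$, and a random vector $\zeta\in\Gamma$.

View $\zeta$ as a functional on $\Lambda\eqdef\F_q^I/\Gamma^\perp$, a space of dimension at most $\sqrt n$. Since $\Gamma$ contains the all-one vector, the coordinate sum is well defined on $\Lambda$. Let $\Lambda_0$ be its kernel.

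Let $y_1,\ldots,y_r\in\Lambda_0$ be independent, with $r\le k$. The representatives $y_l'$ supplied by Lemma~\ref{le:short} are independent and have coordinate sum zero. By Lemma~\ref{le:minent} and exchangeability,
\[
H(y_1'\cdot U,\ldots,y_r'\cdot U)\ge D_r(\rho')\ge\frac rkD_k(\rho').
\]
If $\delta$ is small enough in terms of $q$, $k$, and $\gamma$, continuity of entropy now gives \eqref{eq:ent}.

The unit vectors give $p^\ell$ distinct elements of one coset of $\Lambda_0$, and each has $P\{\zeta(y)\ne0\}=\rho-\gamma$. Lemma~\ref{le:sample}(ii) yields a list of size $p^\ell$, where $\ell=\Theta(n^{1/(2D)})$.
\end{IEEEproof}

\begin{remark}
Given $U_0$, the differences $U_j-U_0$ are independent and have entropy $h_q(\rho)$. Hence
\[
R_k(\rho)=1-h_q(\rho)-\tfrac1kI(U_0;U_1-U_0,\ldots,U_k-U_0).
\]
The mutual information is positive. It tends to $h_q(\rho)$ as $k\to\infty$, because the most frequent difference is eventually $-U_0$. Thus, at a gap $g\to0$ from capacity, goodness of order $(1+o(1))h_q(\rho)/g$ is sufficient for bounded lists and is necessary to guarantee even polynomial lists. For $k=1$, the threshold is the Gilbert--Varshamov rate for the distance whose Johnson radius is $\rho$.
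\end{remark}

\begin{example}
For $q=2$ we have $D_2(\rho)=h_2(x)+x\log_23$, where $x=3\rho(1-\rho)$. At $\rho=0.11$ the capacity is about $0.500$, while $R_1\approx0.287$ and $R_2\approx0.331$. So an ensemble of rate $0.34$ can have exactly the average second-order weight distribution of the uniform one and yet have superpolynomial lists at this radius.
\end{example}

At low rates we can also obtain exponential lists far below capacity. We use algebraic geometry codes to obtain a dense coset, an idea of Dumer, Micciancio, and Sudan \cite{DMS}.

\begin{theorem}\label{th:exp}
Fix $2<a<3$, and let $\beta>0$ be sufficiently small in terms of $q$, $k$, and $a$. Put $\rho=(1-1/q)(1-\beta)$, so that the capacity is $\Theta(\beta^2)$. Then some $k$-good ensemble of rate $R=\beta^a$ w.h.p.\ has $q^{\Omega(n)}$ codewords in a ball of radius $\rho n$.
\end{theorem}

\begin{IEEEproof}
Fix $\theta\in(a/2,3/2)$. Let $Q$ be an even power of $q$, and put $x=Q^{-1/2}\ln Q$. As $Q\to\infty$ we have $h_Q(x)=(3/2-o(1))x$, so we can fix $Q$ with
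\[
h_Q(x)>\theta x+1/(\sqrt Q-1).
\]
By \cite{TVZ,GS}, for lengths $N$ in a geometric progression there are linear codes $\Lambda_0\subseteq\Lambda\eqdef\F_Q^N$ with distance at least $\theta xN$ and redundancy at most $(\theta x+1/(\sqrt Q-1)+o(1))N$. By the pigeonhole principle, some coset has $Q^{\Omega(N)}$ words of weight at most $xN$.

Define $\omega\in(0,1)$ by $\omega^{xN}=2\beta$. Let $z_1,\ldots,z_N$ be independent, each zero with probability $\omega$ and otherwise uniform on $\F_Q$. Put $\zeta(y)=\mathrm{Tr}_{\F_Q/\F_q}(\sum_iy_iz_i)$. Then $E[\chi(\zeta(y))]=\omega^{\wt(y)}$. Each of the light words above therefore satisfies
\[
P\{\zeta(y)\ne0\}\le(1-1/q)(1-2\beta)\le\rho-\beta/2.
\]
For nonzero $y\in\Lambda_0$, the Fourier coefficient is at most $(2\beta)^{2\theta}$. Entropy is at least collision entropy, so Parseval's identity bounds the left side of \eqref{eq:ent} below by
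\[
r-\log\big(1+q^k(2\beta)^{2\theta}\big)\ge r(1-R/2)
\]
for small $\beta$. Apply Lemma~\ref{le:sample}(ii) with $\gamma=R/2$ and the largest admissible $N$, which is $\Omega(n)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

For subcodes of small linear dimension, $k$-goodness of a parity-check matrix guarantees no higher rate than the first-moment bound on subspaces of dimension at most $k$. This gave exact worst-case thresholds for intersection and list decoding, including the limits of what the average second-order weight distribution implies about these properties.

For errors, we proved lists of size $\exp(n^c)$ at every rate above $R_k(\rho)$, but exponential lists only in the setting of Theorem~\ref{th:exp}. Our examples are also built for the purpose. They do not decide whether particular $k$-good ensembles, such as those from Gabidulin codes \cite{YangHonold,MRSY}, perform better than the worst case.

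\appendices

\section{Smoothing and Correction}

For $k=1$, the next lemma is an $\ell_\infty$ form of the leftover hash lemma. Results of that kind, with much smaller entropy loss, are in \cite{DharDvir,Lund}; see also \cite{Doron}. A related covering problem for tuples is treated in \cite{LSW}. Our first step is a moment calculation like that of \cite{PB}. The remaining steps extend to tuples the exponential potential method of \cite{GHSZ,JKZ}, with the Loomis--Whitney inequality replacing pairwise independence.

\begin{lemma}\label{le:smooth}
For every $\gamma>0$ there is $\sigma=\sigma(q,k,\gamma)>0$ such that the following holds for large $n$. Let $n'\le n$, and let $\rmat{X}$ be a random $n'\times k$ matrix with
\begin{equation}\label{eq:minent}
\max_{\mat{X}}P\{\rmat{X}\mat{T}=\mat{X}\}\le q^{-r(m+\gamma n)}
\end{equation}
for all $1\le r\le k$ and all $k\times r$ matrices $\mat{T}$ of rank $r$. For a fixed matrix $\mat{G}$, let $f_{\mat{G}}$ be the density of $\mat{G}\rmat{X}$. If $\rmat{G}$ is a uniform $m\times n'$ matrix, then
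\[
E\|f_{\rmat{G}}-1\|_\infty\le q^{-\sigma n}.
\]
\end{lemma}

\begin{IEEEproof}
Put $J=\lfloor\gamma n/2\rfloor$ and $d=m+J$. Condition \eqref{eq:minent} forces $d\le n$. Let $\rmat{G}_0$ be a uniform $d\times n'$ matrix. For $1\le j\le J$, put $\rmat{G}_j=\rmat{Q}_j\rmat{G}_{j-1}$, where $\rmat{Q}_j$ is an independent uniform linear surjection $\F_q^{d-j+1}\to\F_q^{d-j}$. Then $\rmat{G}_J$ has the law of $\rmat{G}$. Write $f_j=f_{\rmat{G}_j}$ and $g_j=|f_j-1|$.

\emph{Step 1: Moments of $f_0$.} Fix an integer $t\ge2$, and take independent copies $\rmat{X}_1,\ldots,\rmat{X}_t$. Let $W_1=0$, and let $W_i$ be spanned by the columns of $\rmat{X}_2-\rmat{X}_1,\ldots,\rmat{X}_i-\rmat{X}_1$. For $i\ge2$ put
\[
r_i=\dim\{y\in\F_q^k:(\rmat{X}_i-\rmat{X}_1)y\in W_{i-1}\}.
\]
Then $\dim W_t=k(t-1)-\sum_ir_i$, and so
\begin{align*}
E\|f_0\|_t^t&=q^{kd(t-1)}P\{\rmat{G}_0\rmat{X}_1=\cdots=\rmat{G}_0\rmat{X}_t\}\\
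&=E\big[q^{d(r_2+\cdots+r_t)}\big].
\end{align*}
Condition on $\rmat{X}_1,\ldots,\rmat{X}_{i-1}$. If $r_i=r\ge1$, then for one of at most $q^{kr}$ matrices $\mat{T}$ of rank $r$, the product $\rmat{X}_i\mat{T}$ takes one of at most $q^{ktr}$ prescribed values. By \eqref{eq:minent}, the conditional expectation of $q^{dr_i}$ is at most
\[
1+\sum_{r=1}^kq^{r(k(t+1)-\gamma n/2)}.
\]
Thus $E\|f_0\|_t^t\le1+O(q^{-\gamma n/2})$ for each fixed $t$. Put $K=\|f_0\|_\infty\ge1$, and note that $K\le q^{kd/t}\|f_0\|_t$. Using $t=2$ for the first estimate, we get
\begin{equation}\label{eq:start}
E\|g_0\|_1=O(q^{-\gamma n/4}),\qquad E[K]\le2q^{kn/t}.
\end{equation}

\emph{Step 2: One projection.} Put $\kappa=1+1/k$. Let $g$ be a real function on $\F_q^{d'\times k}$, and let $\lambda>0$. For a column vector $v\in\F_q^{d'}$, define
\[
g^v(\mat{S})=\avg_ag(\mat{S}+va),
\]
where $a$ ranges over the row vectors in $\F_q^k$. We claim that
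\begin{equation}\label{eq:step}
\avg_{v\ne0}\avg_{\mat{S}}e^{\kappa\lambda g^v(\mat{S})}\le\Big(\avg_{\mat{S}}e^{\lambda g(\mat{S})}\Big)^\kappa.
\end{equation}

The Loomis--Whitney inequality \cite{LW,Finner} states the following. If $z_0,\ldots,z_k$ are independent and $F_i\ge0$ is a function of all of them except $z_i$, then
\[
E\Big[\prod_{i=0}^kF_i\Big]\le\prod_{i=0}^k\big(E[F_i^k]\big)^{1/k}.
\]
Take $(\mat{S},v)$ uniform, with $v=0$ allowed. Let $z_1,\ldots,z_k$ be the columns of $\mat{S}$, and put $z_0=v+z_1+\cdots+z_k$. These $k+1$ vectors are independent and uniform. Let $a_0=0$, and let $a_1,\ldots,a_k$ be the unit row vectors. Each matrix $\mat{S}+va_i$ is uniform and is a function of the $z_l$ with $l\ne i$. Therefore
\begin{equation}\label{eq:LW}
\avg_{\mat{S},v}\exp\Big(\frac\lambda k\sum_{i=0}^kg(\mat{S}+va_i)\Big)\le\Big(\avg_{\mat{S}}e^{\lambda g(\mat{S})}\Big)^\kappa.
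\end{equation}
Moreover,
\[
\kappa\lambda g^v(\mat{S})=\avg_a\frac\lambda k\sum_{i=0}^kg(\mat{S}+va+va_i),
\]
and $(\mat{S}+va,v)$ is uniform for each $a$. Jensen's inequality and \eqref{eq:LW} give \eqref{eq:step} with the average taken over all $v$. By Jensen's inequality again, the inner average in \eqref{eq:step} is largest at $v=0$. Omitting this value proves the claim.

\emph{Step 3: Iteration.} The kernel of $\rmat{Q}_j$ is spanned by a uniform nonzero vector $v$. We have $f_j(\rmat{Q}_j\mat{S})=f_{j-1}^v(\mat{S})$, and hence $g_j(\rmat{Q}_j\mat{S})\le g_{j-1}^v(\mat{S})$. Define
\[
\lambda_j=\kappa^j/K,\qquad\Psi_j=\lambda_j^{-1}\ln\avg e^{\lambda_jg_j}.
\]
The number $K$ depends only on $\rmat{G}_0$. By \eqref{eq:step} and the concavity of the logarithm, $(\Psi_j)$ is a supermartingale. Since $0\le g_0\le K$ and $e^x\le1+2x$ on $[0,1]$, we have $\Psi_0\le2\|g_0\|_1$. Keeping only the largest term in the average gives
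\[
\|g_J\|_\infty\le\Psi_J+km(\ln q)/\lambda_J.
\]
With \eqref{eq:start}, this yields
\[
E\|g_J\|_\infty\le O(q^{-\gamma n/4})+2kn(\ln q)\,q^{kn/t}\kappa^{-J}.
\]
Choose the constant $t$ so that $q^{k/t}<\kappa^{\gamma/2}$. Both terms are then exponentially small.
\end{IEEEproof}

The next lemma adapts to matrices the Fourier correction of almost $k$-wise independent distributions in \cite{AGM}.

\begin{lemma}\label{le:correct}
Let $\mu$ be the law of a random $m\times b$ matrix $\rmat{Z}$. For each subspace $S\subseteq\F_q^b$ with $1\le\dim S\le k$, choose a basis matrix $\mat{T}_S$, and let $f_S$ be the density of $\rmat{Z}\mat{T}_S$. Put $\delta(\mu)=\max_S\|f_S-1\|_\infty$. Then there is a law $\mu'$ that satisfies \eqref{eq:good} and
\[
\mu'\ge\frac{\mu}{1+Cq^{kb}\delta(\mu)},
\]
where $C$ depends only on $q$ and $k$.
\end{lemma}

\begin{IEEEproof}
Expand the density $f$ of $\mu$ in the characters $\chi(\langle\mat{Y},\cdot\rangle)$. Let $F_S$ be the sum of the terms for which $\mat{Y}$ has row space $S$. This function is real, since $\mat{Y}$ and $-\mat{Y}$ have the same row space. Averaging $f$ over the fibers of $\mat{Z}\mapsto\mat{Z}\mat{T}_S$ retains exactly the terms whose row space lies in $S$. Hence
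\[
\sum_{0\ne S'\subseteq S}F_{S'}(\mat{Z})=f_S(\mat{Z}\mat{T}_S)-1.
\]
Induction on $\dim S$ gives $\|F_S\|_\infty\le C\delta(\mu)$ for $1\le\dim S\le k$. The sum $F$ of all these $F_S$ thus satisfies $\|F\|_\infty\le\eta\eqdef Cq^{kb}\delta(\mu)$. The function $(f+\eta-F)/(1+\eta)$ is at least $f/(1+\eta)$, has mean one, and has no Fourier terms of rank $1,\ldots,k$. Take it as the density of $\mu'$.
\end{IEEEproof}

\section{Three Lemmas for Theorem~\ref{th:list}}

The first lemma identifies the extremal list. Its limiting case $\lambda\to\infty$ concerns the expected plurality, whose convexity is used in \cite{RYZ}.

\begin{lemma}\label{le:convex}
Let $\lambda>1$ and $0<\rho<1-1/q$. For a distribution $\nu$ on $\F_q$, let $N=(N_a)$ count the symbols in $k+1$ independent samples from $\nu$, and put
\[
F(N)=\log\sum_a\lambda^{N_a},\qquad G(\nu)=E[F(N)].
\]
If $\frac1n\sum_i\nu_i(0)\ge1-\rho$, then $\frac1n\sum_iG(\nu_i)\ge G(\pi_\rho)$.
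\end{lemma}

\begin{IEEEproof}
Let $M$ count the symbols in $k-1$ samples, and write $F_{ab}=F(M+e_a+e_b)$, where the $e_a$ are unit vectors. The second derivative of $G$ in a direction $v$ with $\sum_av_a=0$ is $k(k+1)E[\sum_{a,b}v_av_bF_{ab}]$. Convexity of $F$ gives
\begin{equation}\label{eq:axial}
F_{aa}-2F_{ab}+F_{bb}\ge0.
\end{equation}
Since $G$ is symmetric, averaging two masses of $\nu$ does not increase it. Thus $G(\nu)\ge g(1-\nu(0))$, where $g(x)\eqdef G(\pi_x)$, and $G$ is smallest at the uniform distribution $\pi_{1-1/q}$.

It suffices to prove that $g$ is convex on $[0,1-1/q]$. For then $g(\min\{x,1-1/q\})$ is a convex nonincreasing minorant of $g$ on $[0,1]$, and Jensen's inequality finishes the proof.

Now $g''(x)/(k(k+1))$ is the average over nonzero $a,b$ of $E[T(M)]$, where
\[
T(M)=F_{00}-F_{0a}-F_{0b}+F_{ab}.
\]
For $a=b$, use \eqref{eq:axial}. For $a\ne b$, put $s_c=(\lambda-1)\lambda^{M_c}/\sum_u\lambda^{M_u}$. Then
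\[
T(M)=\log\frac{(1+(\lambda+1)s_0)(1+s_a+s_b)}{(1+s_0+s_a)(1+s_0+s_b)}.
\]
The numerator minus the denominator equals
\[
s_0(\lambda-1-s_0)+\lambda s_0(s_a+s_b)-s_as_b.
\]
Since $s_0\le\lambda-1$, we obtain $T(M)\ge0$ whenever $M_0\ge M_a$.

Pair each $M$ having $M_0<M_a$ with the vector $M'$ obtained by exchanging these two entries. For $x\le1-1/q$, the vector $M'$ is at least as likely as $M$. Also $T(M')\ge0$, and
\[
T(M)+T(M')=F_{00}-2F_{0a}+F_{aa}\ge0.
\]
Each pair therefore contributes a nonnegative amount to $E[T(M)]$.
\end{IEEEproof}

\begin{lemma}\label{le:minent}
Let $U=(U_i)_{i\in I}$ have independent coordinates with law $\pi_\rho$. If $y_1,\ldots,y_r\in\F_q^I$ are linearly independent and each has coordinate sum zero, then
\[
H(y_1\cdot U,\ldots,y_r\cdot U)\ge D_r(\rho).
\]
\end{lemma}

\begin{IEEEproof}
The left side depends only on the span $Y$ of the $y_l$. We use induction on $r$, with $D_0=0$. Choose $y\in Y$ and a coordinate $i$ with $y(i)\ne0$. Let $Y'$ be the $(r-1)$-dimensional subspace of $Y$ vanishing at $i$.

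The vectors that vanish at $i$ and are orthogonal to $Y'$ form a code of redundancy $r-1$ on $I\setminus\{i\}$. A systematic basis of this code consists of words of weight at most $r$. The code contains the indicator of $I\setminus\{i\}$, whose inner product with $y$ is $-y(i)\ne0$. So it contains a word $c$ of weight $w\le r$ with $y\cdot c\ne0$.

For $j$ in the support of $c$, put $U_j'=U_j/c(j)$, and fix one such index $j_0$. Let $O$ consist of the $w-1$ differences $U_j'-U_{j_0}'$ and of all $U_j$ with $j\ne i$ and $c(j)=0$. For $y'\in Y'$, the value $y'\cdot U$ is a function of $O$. On the other hand,
\[
y\cdot U=y(i)U_i+(y\cdot c)U_{j_0}'+(\text{a function of }O).
\]
Since $\pi_\rho$ is invariant under nonzero scalars,
\[
H(y\cdot U\mid O)=D_w(\rho)-D_{w-1}(\rho)\ge D_r(\rho)-D_{r-1}(\rho).
\]
The entropy of $y\cdot U$ given all $y'\cdot U$ is at least this large. The chain rule completes the induction.
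\end{IEEEproof}

The last lemma imitates independent noise inside a space of polylogarithmic dimension. The noise is a $q$-ary version of that in the ``short code'' of Barak \emph{et al.} \cite{Short}. We use the following theorem of \cite{BKSSZ,HSS}, in the form stated in \cite[Th.~1.3]{KM} and specialized to a prime field.

\emph{There is $c(p)>0$ with the following property. Suppose that $f:\F_p^\ell\to\F_p$ has relative distance $x$ from the polynomials of degree at most $u$, and that $t=\lceil(u+1)/(p-1)\rceil\le\ell$. Then the restriction of $f$ to a uniform $t$-dimensional flat has degree greater than $u$ with probability at least $c(p)\min\{1,p^tx\}$.}

\begin{lemma}\label{le:short}
For $0<\rho<1-1/q$ and $\delta>0$ there is an integer $D$ such that the following holds for all large $\ell$. Put $I=\F_p^\ell$, and let $U\in\F_q^I$ have independent coordinates with law $\pi_\rho$. There are a subspace $\Gamma\subseteq\F_q^I$ and a random vector $\zeta\in\Gamma$ such that:
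\begin{enumerate}
\item[(i)] $\dim\Gamma\le(\ell+1)^D$, the all-one vector lies in $\Gamma$, and $\Gamma^\perp$ has no word of weight one or two;
\item[(ii)] each coordinate of $\zeta$ has law $\pi_\rho$;
\item[(iii)] any $r\le k$ independent classes $y_1,\ldots,y_r\in\F_q^I/\Gamma^\perp$ have representatives $y_1',\ldots,y_r'$ for which the laws of $(y_l'\cdot\zeta)_{l\le r}$ and $(y_l'\cdot U)_{l\le r}$ differ by at most $\delta$ at each point.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $\beta=1-q\rho/(q-1)$, so that $E[\chi(y\cdot U)]=\beta^{\wt(y)}$. Let $c_0=\min\{1,c(p)\}/[\F_q:\F_p]$. Choose an integer $W\ge2$ with $\beta^{c_0W}\le\delta$. Then choose $d$ so large that $\alpha\eqdef p^{-d}$ satisfies
\[
1/\alpha>(k+1)W,\qquad\beta^{-W^2\alpha}-1\le\delta.
\]

Let $\Gamma$ be spanned by the indicators of the flats of codimension $d$ in $I$. They are polynomials of degree at most $D\eqdef d(p-1)$, which bounds $\dim\Gamma$. The indicators of a parallel class sum to the all-one vector. For a uniform flat $A$ of codimension $d$, define
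\[
\|y\|=\alpha^{-1}P\{y\cdot1_A\ne0\}.
\]
Let $\zeta=\sum_ja_j1_{A_j}$, where the $A_j$ are uniform flats of codimension $d$, the $a_j$ are uniform in $\F_q$, and the number of terms is Poisson with mean $\alpha^{-1}\ln(1/\beta)$, all independently. Then
\[
E[\chi(y\cdot\zeta)]=\beta^{\|y\|}.
\]
Words of weight one have $\|y\|=1$, which proves (ii).

A given point lies in $A$ with probability $\alpha$, and two distinct points do so with probability at most $\alpha^2$. If $A$ meets the support of $y$ in exactly one point, then $y\cdot1_A\ne0$. For $w=\wt(y)$ this gives
\begin{equation}\label{eq:light}
w-w(w-1)\alpha\le\|y\|\le w.
\end{equation}
In particular, nonzero words of $\Gamma^\perp$ have weight greater than $1/\alpha$. This completes (i).

Let $|y|$ be the least weight in $y+\Gamma^\perp$. Put $t=\ell-d$ and $u=t(p-1)-1$. An $\F_p$-valued function on a $t$-dimensional flat has degree at most $u$ exactly when its values sum to zero. So polynomials of degree at most $u$ lie in $\Gamma^\perp$. Expand $y$ in a basis of $\F_q$ over $\F_p$. Some component then has Hamming distance at least $|y|/[\F_q:\F_p]$ from these polynomials. The quoted theorem, applied to that component, yields
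\begin{equation}\label{eq:heavy}
\|y\|\ge c_0\min\{|y|,1/\alpha\}.
\end{equation}

For (iii), let $Y$ be the span of the given classes, and call $y\in Y$ light if $|y|\le W$. Choose a basis of light classes for the span of all light classes, and lift each to a representative of least weight. Extend this to a linear lifting $y\mapsto y'$ of all of $Y$.

If $y$ is light, then $\wt(y')\le kW$. So $y'$ differs from a representative of least weight by a word of $\Gamma^\perp$ of weight at most $(k+1)W$, which must be zero. Hence $\wt(y')\le W$, and \eqref{eq:light} gives
\[
\big|\beta^{\|y'\|}-\beta^{\wt(y')}\big|\le\delta.
\]
If $y$ is not light, both powers lie in $[0,\delta]$ by \eqref{eq:heavy}, and the same bound holds. All Fourier coefficients of the two laws in (iii) thus differ by at most $\delta$. Fourier inversion finishes the proof.
\end{IEEEproof}

\end{document}
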